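# When Does End-to-End Training Beat Gold Evidence in Retrieval-Augmented Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The retriever of a retrieval-augmented model can be trained independently, on inputs annotated with their best evidence, or end-to-end, on noisy labels scored by the predictor. We ask which approach needs fewer examples. We work with a fixed predictor in the framework of Basu, Rawat and Zaheer (2024), where the loss gap has $\kappa$ derivatives in a $d_x$-dimensional input and a $d_z$-dimensional evidence. For $d_x\ge2$ and high-dimensional evidence, the minimax error of independent training on $n$ examples is $\Theta(n^{-\min(\kappa,2)/d_x})$, so even flawless annotations cannot exploit more than two derivatives. End-to-end training has minimax error $\tilde\Theta(n^{-\kappa/(\kappa+d_x)})$ when every input has a stored evidence that makes the predictor exact. In that setting, it is polynomially faster if and only if $1/\kappa+1/d_x<1/2$ and $d_z>\kappa$, apart from finitely many undecided pairs $(d_x,d_z)$ for each $\kappa$. This advantage cannot be obtained with a bounded number of predictor calls per example.

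## 1 Introduction

Many learning systems now consult an external collection before they predict. In such a *retrieval-augmented model* (RAM), a *retriever* selects an evidence from a data-store, and a *predictor* reads it together with the input. There are two established ways to train the retriever. One fits it to inputs annotated with a gold evidence (Karpukhin et al., 2020). The other dispenses with annotations and lets the predictor report how well each evidence explains the observed label (Izacard and Grave, 2021; Sachan et al., 2021).

Basu et al. (2024) built a statistical framework for the second approach. They motivate it by the cost of annotation and by empirical reports that independent training can be suboptimal, but they do not analyze independent training. This leaves a basic question. *If gold evidence were free and perfect, would there still be a statistical reason to train end-to-end?*

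One might expect not, since a gold evidence is noiseless and is exactly what the retriever should output. However, it says little about evidences that were never gold in the training set. A label is noisy, but through the predictor it scores the whole data-store. We show that either effect can dominate, and we locate the boundary.

Our contributions are as follows.

- We determine the minimax rate of independent training for high-dimensional evidence, up to constant factors. The rate stops improving at smoothness two. The upper bound holds for every input distribution and does not depend on the size of the data-store (Sec. 3.2).
- We determine the minimax rate of end-to-end training up to logarithms. When the data-store is adequate, the objective of Basu et al. attains it over a suitable class of dual encoders (Sec. 3.3).
- We derive the threshold at which end-to-end training overtakes gold evidence (Secs. 3.4 and 3.5), and show that the gain requires superlinearly many predictor calls (Sec. 3.6).

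## 2 Problem setup

We use the fixed-predictor setting of Basu et al. (2024, App. B.1). Inputs lie in a compact set $\mathcal X\subseteq[-1,1]^{d_x}$ and labels in a finite set $\mathcal Y$. The data-store is a finite set $\mathcal I\subset[-1,1]^{d_z}$ with $|\mathcal I|\ge2$. The pairs $(x_i,y_i)$, $i\in[n]$, are i.i.d. copies of $(X,Y)$, and $n\ge4$. The distribution of $X$ is arbitrary, and $p(\cdot\mid x)$ denotes the conditional distribution of $Y$.

**Predictor model.** The predictor outputs a distribution $q(\cdot\mid x,z)$ on $\mathcal Y$. Both $p$ and $q$ are defined on the full cubes. The log-loss $\ell(x,z,y)=-\log q(y\mid x,z)$ is at most $\ell_{\max}$, where $\ell_{\max}\ge2$. Its conditional mean is
$$g(x,z)=\sum_y p(y\mid x)\,\ell(x,z,y).$$
The *gold evidence* $z^\star(x)$ minimizes $g(x,\cdot)$ over $\mathcal I$, with ties broken lexicographically.

**Retriever model.** A retriever assigns to each input a distribution $\pi(\cdot\mid x)$ on $\mathcal I$. Its *retriever error* is
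$$\mathcal E(\pi)=\mathbb E_X\Big[\sum_{z\in\mathcal I}\pi(z\mid X)\,g(X,z)-g(X,z^\star(X))\Big].$$

**Two ways to train.** A learner knows $\mathcal X$, $\mathcal Y$, $\mathcal I$ and the constants in the assumptions below. It outputs a retriever $\hat\pi$.

- An *independent* learner sees the triples $(x_i,y_i,z^\star(x_i))$ and cannot evaluate $q$.
- An *end-to-end* learner sees only the pairs $(x_i,y_i)$ and may evaluate $q$ anywhere during training.

Neither calls the predictor to choose an evidence at test time. The comparison favors the annotations, which are exact and tailored to the predictor in use.

## 3 Supervision and retriever error

### 3.1 Assumptions and minimax error

For an integer $\kappa\ge1$, let $\|f\|_\kappa=\max_{|\alpha|\le\kappa}\|D^\alpha f\|_\infty$ be the Sobolev norm on a cube. The first assumption is Assumption 3.1 of Basu et al., applied to the fixed predictor.

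**Assumption 3.1 (Smooth gap).** For some baseline $b(x)$, the function $G(x,z)=g(x,z)-b(x)$ is continuous and satisfies $\|G\|_\kappa\le B$.

The second assumption imposes the approximation part of their Assumption 3.2 on that predictor.

**Assumption 3.2 (Adequate data-store).** For every $x\in\mathcal X$, some $z\in\mathcal I$ satisfies $\|q(\cdot\mid x,z)-p(\cdot\mid x)\|_1\le\eta$.

Fix $A\ge2$. Let $\mathcal P_{\rm all}$ be the class of instances that satisfy Assumption 3.1 and have $|\mathcal I|\le n^A$. Let $\mathcal P_0$ be the subclass that also satisfies Assumption 3.2 with $\eta=0$. For either class, $\mathfrak M_n^{\rm ind}$ and $\mathfrak M_n^{\rm e2e}$ denote $\inf\sup\mathbb E\,\mathcal E(\hat\pi)$, with the infimum over learners of the given type and the supremum over the class. Positive constants $c,C$ depend only on $\kappa,d_x,d_z,B$.

### 3.2 Independent training

We begin with two upper bounds.

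**Theorem 3.3 (Independent training, upper bounds).** Under Assumption 3.1, for data-stores of any size, there are independent learners with

1. $\mathbb E\,\mathcal E(\hat\pi)\le C\big(n^{-\min(\kappa,2)/d_x}+n^{-1}\big)$;
2. $\mathbb E\,\mathcal E(\hat\pi)\le C\big(n^{-\kappa/(d_x+d_z)}+n^{-1}\log n\big)$.

The second learner runs the weight update of Joshi et al. (2025) on nets at all scales. The first copies the gold evidence of one training input, and the difficulty is to choose which. The nearest input may lie across a kink of $\min_zG(\cdot,z)$, at a cost linear in the distance. A better notion of distance involves the unknown gradients of $G$. A minimax argument removes this dependence and yields a randomized choice that uses only the inputs.

For the lower bound, set $d_-=0$ when $\kappa\le2$, and otherwise
$$d_-=\max\left\{\frac{\kappa-2}{2}\min\Big(d_x,\Big\lfloor\frac{2d_z}{\kappa}\Big\rfloor\Big),\ \frac{d_z(d_x-2)}{d_x+4d_z+3}\right\}.\tag{1}$$

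**Theorem 3.4 (Independent training, lower bound).** Consider any learner that sees the $n$ annotated triples and also makes at most $Q\ge0$ adaptive calls $(x,z)\mapsto q(\cdot\mid x,z)$. Some instance with binary labels and $|\mathcal I|\le4(n+Q)$ satisfies both assumptions with $\eta=0$ and has
$$\mathbb E\,\mathcal E(\hat\pi)\ge c\,(n+Q)^{-\kappa/(d_x+d_-)}.$$

### 3.3 End-to-end training

For a score $r_\theta$, let $\pi_\theta(z\mid x)\propto\exp r_\theta(x,z)$. The objective of Basu et al. is
$$\mathcal L_n(\theta)=\frac1n\sum_{i\in[n]}\sum_{z\in\mathcal I}\pi_\theta(z\mid x_i)\,\ell(x_i,z,y_i).\tag{2}$$

We minimize it over a class built from the predictor. Take a finite set of *anchors* $\mathcal A\subseteq\mathcal X$ with piecewise polynomial interpolation weights $L_a$, as specified in App. B.3. A parameter is a map $\theta:\mathcal A\to\mathcal I$, and
$$r_\theta(x,z)=-n\sum_{a\in\mathcal A}L_a(x)\sum_y q\big(y\mid a,\theta(a)\big)\,\ell(a,z,y).\tag{3}$$
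This is a dual encoder whose evidence embeddings are computed during training. A well-chosen evidence $\theta(a)$ specifies the label distribution at $a$, and hence the loss of every evidence at $a$. Each anchor therefore costs only $\log_2|\mathcal I|$ bits.

**Theorem 3.5 (End-to-end training).**

1. Under Assumptions 3.1 and 3.2, the minimizer of (2) over the class (3) satisfies
$$\mathbb E\,\mathcal E(\hat\pi)\le C\Big(\frac{\ell_{\max}\log|\mathcal I|}{n}\Big)^{\kappa/(d_x+\kappa)}+C\ell_{\max}\eta.$$
2. Under Assumption 3.1 alone, some end-to-end learner satisfies
$$\mathbb E\,\mathcal E(\hat\pi)\le C\Big(\frac{\ell_{\max}^2\log|\mathcal I|}{n}\Big)^{\kappa/(d_x+2\kappa)}.$$
3. We have $\mathfrak M_n^{\rm e2e}\ge cn^{-\kappa/(d_x+\kappa)}$ on $\mathcal P_0$ and $\mathfrak M_n^{\rm e2e}\ge cn^{-\kappa/(d_x+2\kappa)}$ on $\mathcal P_{\rm all}$.

The exponent in part 2 is classical (Sec. 4). We prove this version because the comparison needs arbitrary input distributions and growing data-stores.

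### 3.4 Final comparison

Combining these bounds gives our main result. Define
$$d_+=\min\Big\{d_z,\ \tfrac12\max(\kappa-2,0)\,d_x\Big\}.$$

**Theorem 3.6 (When end-to-end training wins).** Fix all parameters other than $n$. Consider either $\mathcal P_0$ with $s=\kappa$, or $\mathcal P_{\rm all}$ with $s=2\kappa$.

1. We have $\mathfrak M_n^{\rm e2e}=\tilde\Theta(n^{-\kappa/(d_x+s)})$.
2. If $d_x\ge2$, and either $\kappa\le2$ or $d_z\ge\kappa d_x/2$, then $\mathfrak M_n^{\rm ind}=\Theta(n^{-\min(\kappa,2)/d_x})$.
3. If $d_+\le s$, then $\mathfrak M_n^{\rm ind}/\mathfrak M_n^{\rm e2e}$ is bounded. If $d_+<s$, it tends to zero polynomially.
4. If $d_+>s$, then $\mathfrak M_n^{\rm e2e}/\mathfrak M_n^{\rm ind}$ tends to zero polynomially, provided that $d_z\ge4s$ or $d_x>(4s+1)(s+2)$.

For each $\kappa$, the last proviso excludes only finitely many pairs $(d_x,d_z)$. On $\mathcal P_0$, the condition $d_+>s$ reads
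$$\frac1\kappa+\frac1{d_x}<\frac12\qquad\text{and}\qquad d_z>\kappa.\tag{4}$$
On $\mathcal P_{\rm all}$, it reads $1/\kappa+2/d_x<1/2$ and $d_z>2\kappa$.

For example, let $\kappa=4$, $d_x=12$ and $d_z=24$. Perfect annotations give the rate $n^{-1/6}$. Up to logarithms, end-to-end training gives $n^{-1/4}$ on $\mathcal P_0$ and $n^{-1/5}$ on $\mathcal P_{\rm all}$. As $\kappa$ grows with $d_z\ge\kappa d_x/2$, the end-to-end exponent on $\mathcal P_0$ tends to $1$, while the independent exponent stays at $2/d_x$.

### 3.5 Illustrative example: a smooth predictor

The instances behind Theorem 3.4 have discrete inputs and uniform labels, and their predictors need not be smooth. The separation does not depend on these features.

For $\vartheta\in\mathbb R^{d_x+1}$, let $P_\vartheta(y)\propto e^{\langle\vartheta,y\rangle}$ on $\mathcal Y=\{\pm1\}^{d_x+1}$. Let $X$ be uniform on $[0,1]^{d_x}$. An evidence $z=(u,\zeta)$ consists of a content $u\in[-1,1]^{d_x}$ and a tag $\zeta$. Set
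$$p(\cdot\mid x)=P_{(x,0)},\qquad q(\cdot\mid x,z)=P_{(u,f(\zeta))}.$$
The predictor reads only the evidence, and it is misled by tags with $f(\zeta)\ne0$.

**Proposition 3.7.** Let $d_x\ge2$ and $d_z\ge(\kappa+1)d_x$. For large $n$, there is a family of such instances with $\|f\|_\kappa\le C$, $\|g\|_\kappa\le C$, $|\mathcal I|=2(n+1)^{d_x}$ and $\eta\le C|\mathcal I|^{-1/d_x}$ on which:

- every independent learner has worst-case expected error at least $cn^{-2/d_x}$;
- the minimizer of (2) over (3) has expected error at most $C(n^{-1}\log n)^{\kappa/(d_x+\kappa)}$.

These instances satisfy both assumptions of Basu et al., including smoothness of the score function. They also isolate what the independent learner lacks: it cannot tell how the predictor responds to evidences that have never been gold.

### 3.6 Connections with prior end-to-end training

**Top-$K$ and policy gradient.** Basu et al. implement (2) by evaluating the predictor on $K$ evidences per example. If $K$ and the number of passes are bounded, then $Q=O(n)$. By Theorem 3.4, such procedures obey the same lower bound as independent training, even when given the gold evidence. The gain in part 4 of Theorem 3.6 therefore requires superlinearly many predictor calls.

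**Marginal likelihood.** Basu et al. use Jensen's inequality to show that (2) dominates the EMDR² objective of Sachan et al. (2021). The same inequality supplies the exponential moment bound behind the fast rate in Theorem 3.5.

## 4 Discussion and related work

**Theory of RAMs.** For a fixed predictor and neural retrievers, Basu et al. (2024) state the rate $\tilde O(n^{-2\kappa/(3(d_x+d_z)+4\kappa)})$, without a lower bound. Both exponents in Theorem 3.5 are larger, using different retriever classes. Later work includes a statistical analysis of nearest-neighbor gating (Biau and Boyer, 2026) and computational hardness for learning query encoders (Wikum et al., 2026). We know of no earlier minimax comparison of the two forms of retriever supervision.

**Routing.** The exponent $\kappa/(d_x+2\kappa)$ is that of smooth classification without a margin condition (Yang, 1999; Audibert and Tsybakov, 2007). Somerstep et al. (2025) extend this theory to routing among a fixed number of models, under density and margin conditions.

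**Learning from demonstrations.** Independent training is a form of learning from optimal demonstrations. Guarantees are known for parametric objectives (Besbes et al., 2021; Fatemi et al., 2026) and for finite reward classes (Joshi et al., 2025). Part 2 of Theorem 3.3 is what the last approach gives for smooth costs. Part 1 improves on it polynomially whenever $d_x\ge2$ and $d_z>d_+$.

**Techniques.** The exponent $2/d_x$ reflects the entropy of convex functions (Bronshtein, 1976), as it does in empirical optimal transport (Hundrieser et al., 2024). Here the learner observes neither function values nor gradients. Our argument combines the parametrization of monotone sets by Minty (1962) with leave-one-out prediction (Haussler et al., 1994). Choosing one neighbor graph for all costs is in the spirit of Chazelle and Welzl (1989). One lower bound uses lattice points on a sphere, following Behrend (1946). The end-to-end bounds use Fekete-type interpolation nodes, the central condition (van Erven et al., 2015), and leverage scores as in Forster and Warmuth (2002).

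## 5 Conclusion

Access to the predictor can be worth more than perfect evidence annotations. With an adequate data-store, condition (4) marks where this happens, up to finitely many cases for each $\kappa$.

Two questions remain open. For $\kappa\ge3$ and $d_z<\kappa d_x/2$, our bounds on independent training do not match, although $d_-\to d_+$ as $d_x\to\infty$ with $d_z$ fixed. This gap is the source of the undecided cases. We have also held the predictor fixed, and have not compared the two forms of supervision when it too is learned.

## A Preliminaries

Write $d=d_x$, $m=d_z$ and $N=|\mathcal I|$. For vectors, $|\cdot|$ is the Euclidean norm. The baseline cancels in $\mathcal E$, so we may compute the error with $G$. In particular, it is at most $2B$.

**Bumps and grids.** In each dimension $r$, fix a smooth $\phi:\mathbb R^r\to[0,1]$ with $\phi(0)=1$ and support in $(-\frac12,\frac12)^r$. Points are *$\rho$-separated* if their pairwise sup-norm distances are at least $\rho$. For such points $c_i$ and $\rho\le1$, the functions $\phi((\cdot-c_i)/\rho)$ have disjoint supports. Any combination of them with coefficients in $[-1,1]$ has $\|\cdot\|_\kappa\le C\rho^{-\kappa}$. The grid $\rho\mathbb Z^r\cap[0,1]^r$ has at least $\rho^{-r}$ points.

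**Piecewise polynomials.** Partition $[-1,1]^d$ into $k^d$ equal cubical cells. Let $\mathcal F_k$ be the space of functions that are polynomials of degree less than $\kappa$ on each cell, and let $D=\binom{\kappa-1+d}{d}$. By Taylor's theorem, each $G(\cdot,z)$ is uniformly within $Ck^{-\kappa}$ of an element of $\mathcal F_k$.

**Theorem A.1 (Kolmogorov and Tikhomirov, 1959).** For $0<\epsilon\le B$, the ball $\{\|f\|_\kappa\le B\}$ on $[-1,1]^{d+m}$ has a sup-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-(d+m)/\kappa}$.

**Lemma A.2.** Let $u_0,\dots,u_n\in[-C,C]^d$ and $\rho_i=\min_{j\ne i}|u_i-u_j|$. For $a\in\{1,2\}$,
$$\frac1{n+1}\sum_i\rho_i^a\le C'\,n^{-\min(1,a/d)}.$$

*Proof.* The open balls with centers $u_i$ and radii $\rho_i/2$ are disjoint and lie in a bounded set, so $\sum_i\rho_i^d$ is bounded. For $a\le d$, apply Jensen's inequality. For $a>d$, use that the $\rho_i$ are bounded. ∎

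The next lemma is a standard consequence of the central condition.

**Lemma A.3.** Let $(f_\theta)_{\theta\in\Theta}$ be finitely many integrable functions of $(X,Y)$ with $f_\theta\le M$ and $\mathbb Ee^{-f_\theta}\le1$, where $M\ge0$. Put $\Delta(\theta)=\mathbb Ef_\theta$, and let $\hat\theta$ minimize the sample mean $\hat\Delta(\theta)$. Then
$$\mathbb E\Delta(\hat\theta)\le2\min_\theta\Delta(\theta)+\frac{2(M+2)\log|\Theta|}{n}.$$

*Proof.* Let $\psi(t)=e^{-t}-1+t$ and $\lambda=1/(M+2)$. We claim that $\psi(\lambda t)\le\frac\lambda2\psi(t)$ for $t\le M$. For $t\le0$, the power series gives $\psi(\lambda t)\le\lambda^2\psi(t)$. For $0\le t\le M$, use $\psi(\lambda t)\le\lambda^2t^2/2$ and $\psi(t)\ge t^2/(2+t)$. The last inequality is equivalent to $e^{-t}\ge(2-t)/(2+t)$.

The hypothesis gives $\mathbb E\psi(f_\theta)\le\Delta(\theta)$, so
$$\mathbb Ee^{-\lambda f_\theta}=1-\lambda\Delta(\theta)+\mathbb E\psi(\lambda f_\theta)\le e^{-\lambda\Delta(\theta)/2}.$$
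Hence $\mathbb E\exp\{\lambda n(\Delta(\theta)/2-\hat\Delta(\theta))\}\le1$ for each $\theta$. Summing over $\theta$ and applying Jensen's inequality gives
$$\mathbb E\big[\Delta(\hat\theta)/2-\hat\Delta(\hat\theta)\big]\le\frac{\log|\Theta|}{\lambda n}.$$
Finally, $\mathbb E\hat\Delta(\hat\theta)\le\min_\theta\Delta(\theta)$. ∎

## B Derivations of the main results

### B.1 Upper bounds for independent training

**Proof of Theorem 3.3, part 1.** Let $x_0$ be the test input, and write $z_i=z^\star(x_i)$ for $0\le i\le n$.

For $\kappa=1$, return $z_j$, where $x_j$ is a nearest training input. Since $G(x_j,z_j)\le G(x_j,z_0)$ and $G$ is Lipschitz, the error is at most $C|x_0-x_j|$. Exchangeability and Lemma A.2 give the bound.

Now let $\kappa\ge2$ and $\Lambda=dB/2$. For $v_i\in[-B,B]$ and $h_i\in[-B,B]^d$, define
$$c_{ij}(v,h)=v_j+\langle h_j,x_i-x_j\rangle+\Lambda|x_i-x_j|^2-v_i.$$
Let $\mathcal K$ be the set of $(v,h)$ for which every $c_{ij}$ is nonnegative. It is compact and convex, contains $0$, and depends only on the inputs.

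The true values $v_i=G(x_i,z_i)$ and $h_i=\nabla_xG(x_i,z_i)$ belong to $\mathcal K$. Indeed, optimality of $z_i$ and Taylor's theorem give
$$0\le G(x_i,z_j)-G(x_i,z_i)\le c_{ij}(v,h).\tag{5}$$

*Good neighbors for a given $(v,h)\in\mathcal K$.* Put $t_i=2\Lambda x_i-h_i$ and $u_i=t_i+x_i$. Then
$$c_{ij}\le c_{ij}+c_{ji}=\langle t_i-t_j,x_i-x_j\rangle\le\tfrac14|u_i-u_j|^2.$$
The $u_i$ lie in a bounded cube of $\mathbb R^d$. Let $j(i)\ne i$ index a nearest neighbor of $u_i$. By Lemma A.2,
$$\frac1{n+1}\sum_ic_{i,j(i)}\le Cn^{-\min(1,2/d)}.\tag{6}$$

*One choice for all $(v,h)$.* Let $W$ range over the row-stochastic matrices indexed by $\{0,\dots,n\}$ with zero diagonal, and put
$$\Phi(W)=\max_{(v,h)\in\mathcal K}\frac1{n+1}\sum_{i,j}W_{ij}\,c_{ij}(v,h).$$
The sum is affine in $W$ and in $(v,h)$, and both domains are compact and convex. The minimax theorem and (6) give $\min_W\Phi(W)\le Cn^{-\min(1,2/d)}$.

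Choose the minimizer $W$ of least Frobenius norm. It is unique, so it is equivariant under permutations of the inputs. It is a semialgebraic function of the inputs, hence measurable. The retriever returns $z_j$ with probability $W_{0j}$, which does not require knowing $z_0$. By exchangeability and (5),
$$\mathbb E\,\mathcal E(\hat\pi)=\mathbb E\,\frac1{n+1}\sum_{i,j}W_{ij}\big[G(x_i,z_j)-G(x_i,z_i)\big]\le\mathbb E\,\Phi(W)\le Cn^{-\min(1,2/d)}.\qquad∎$$

**Proof of Theorem 3.3, part 2.** Let $\gamma=(d+m)/\kappa$, $L=\lceil\gamma^{-1}\log_2n\rceil$ and $\epsilon_l=B2^{-l}$. For $1\le l\le L$, take an $\epsilon_l$-net $\mathcal N_l$ from Theorem A.1. Each $f\in\mathcal N_l$ defines a set-valued hypothesis
$$S_{l,f}(x)=\Big\{z\in\mathcal I:f(x,z)\le\min_{z'\in\mathcal I}f(x,z')+2\epsilon_l\Big\},$$
with initial weight $2^{-l}/|\mathcal N_l|$. The total weight is at most one.

Process the examples in order, using the update of Joshi et al. On input $x$, predict an evidence $\hat z$ that maximizes the weight of the hypotheses containing it. On seeing $z^\star(x)$, delete the hypotheses that omit it, and double the weight of the survivors that omit $\hat z$. By the choice of $\hat z$, the weight containing $z^\star(x)$ but not $\hat z$ is at most the weight containing $\hat z$ but not $z^\star(x)$. The latter is deleted, so the total weight never increases.

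For each $l$, choose $f\in\mathcal N_l$ within $\epsilon_l$ of $G$. Then $S_{l,f}(x)$ always contains $z^\star(x)$, and all its members have error at most $4\epsilon_l$. This hypothesis survives, and its weight doubles in every round with error above $4\epsilon_l$. There are therefore at most $l+\log_2|\mathcal N_l|\le C2^{l\gamma}$ such rounds.

No error exceeds $4\epsilon_0$, so the total error is at most
$$4n\epsilon_L+C\sum_{l=1}^L\epsilon_{l-1}2^{l\gamma}\le C\big(n^{1-1/\gamma}+\log n\big).$$
Let $\hat\pi$ be the uniform mixture of the $n$ prediction rules used. Each rule is independent of the example on which it was evaluated, so dividing by $n$ proves the claim. ∎

### B.2 Lower bound for independent training

We first reduce Theorem 3.4 to a geometric construction. Fix constants $C_0$ and $0<c_0\le1$. For $0<\delta\le1$, a *$\delta$-configuration of size $T$* consists of a function $F$ with $\|F\|_\kappa\le C_0$, distinct inputs $\bar x_1,\dots,\bar x_T$, and two evidences $z_i^0,z_i^1$ for each input. Different inputs may share evidences. With $\mathcal I$ the set of all these evidences, we require:

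- **(a)** Both $z_i^0$ and $z_i^1$ minimize $F(\bar x_i,\cdot)$ over $[-1,1]^m$. At every other member of $\mathcal I$, the value exceeds this minimum by at least $c_0\delta^\kappa$.
- **(b)** The $2T$ points $(\bar x_i,z_i^\tau)$ are $c_0\delta$-separated.

Both properties persist when we keep only some inputs and their evidences.

**Lemma B.1.** Suppose there is a $\delta$-configuration of size at least $2(n+Q)$. Then every learner as in Theorem 3.4 has expected error at least $c\delta^\kappa$ on an instance of the stated kind, where $c$ also depends on $c_0$ and $C_0$.

*Proof.* Keep $T=2(n+Q)$ inputs, so that $N\le4(n+Q)$. Let $X$ be uniform on $\mathcal X=\{\bar x_i\}$, and let $Y$ be an independent fair sign. Put $\varepsilon=c_0\delta^\kappa$, and let $\phi_{i,\tau}$ be the bump of scale $c_0\delta$ centered at $(\bar x_i,z_i^\tau)$. For $\omega\in\{0,1\}^T$, define
$$G_\omega=c_1\Big(F-\varepsilon\sum_i\phi_{i,\omega_i}\Big),\qquad u_\omega(x,z)=G_\omega(x,z)+c_1\Big(\varepsilon-\min_{z'\in[-1,1]^m}F(x,z')\Big).$$
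For a small constant $c_1>0$, we have $\|G_\omega\|_\kappa\le B$ and $0\le u_\omega\le1/4$. Define the predictor by
$$q_\omega(\pm1\mid x,z)=\tfrac12\Big(1\pm\sqrt{1-e^{-2u_\omega(x,z)}}\Big).$$
The two probabilities have product $e^{-2u_\omega}/4$. Hence the loss is below $2$ and $g=\log2+u_\omega$, which gives Assumption 3.1.

By (a) and (b), $u_\omega(\bar x_i,\cdot)$ vanishes at $z_i^{\omega_i}$ and is at least $c_1\varepsilon$ elsewhere in $\mathcal I$. Thus $z^\star(\bar x_i)=z_i^{\omega_i}$, and Assumption 3.2 holds with $\eta=0$.

Draw $\omega$ uniformly. Disclose $\omega_i$ whenever a training input equals $\bar x_i$, or a predictor call falls in the support of $\phi_{i,0}$ or $\phi_{i,1}$. The supports are disjoint, so at most $n+Q=T/2$ bits are disclosed. All observations, and the choice of the next call, are functions of the disclosed bits and of randomness independent of $\omega$. The remaining bits are therefore conditionally uniform.

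At an undisclosed input, the retriever gives the gold evidence conditional expected mass at most $1/2$. Its average error is at least $c_1\varepsilon/4$, and some $\omega$ attains this bound. ∎

**A quadratic configuration.** Let $j=0$ if $\kappa\le2$, and $j=\min(d,\lfloor2m/\kappa\rfloor)$ otherwise. Then $j<m$ and $j(\kappa-2)/2\le m-j$. For $\delta\le1$, put $w=\delta^{\kappa/2}$, $S=\lceil\delta/w\rceil$ and $c_0=2^{-j-1}$. We have
$$2S^j\le2^{j+1}\delta^{-j(\kappa-2)/2}\le(c_0\delta)^{-(m-j)}.$$
So there is an injection $\zeta$ from $(\mathbb Z/S\mathbb Z)^j\times\{0,1\}$ into a $c_0\delta$-separated subset of $[0,1]^{m-j}$.

Take as inputs all points $(wa,\delta a')\in[0,1]^d$ with $a\in\mathbb Z^j$ and $a'\in\mathbb Z^{d-j}$. Give such an input the evidences $(wa,\zeta(a\bmod S,\tau))$ for $\tau=0,1$. Let $F(x,z)$ be the squared distance between the first $j$ coordinates of $x$ and of $z$.

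Property (a) holds because $w^2=\delta^\kappa$. For (b), consider two distinct triples $(a,a',\tau)$.

- If they differ in $a'$, the inputs are $\delta$-separated.
- If they differ in $(a\bmod S,\tau)$, the evidences are $c_0\delta$-separated.
- Otherwise their values of $a$ are distinct and congruent modulo $S$, so the inputs are at sup-norm distance at least $wS\ge\delta$.

The size of the configuration is at least $w^{-j}\delta^{-(d-j)}=\delta^{-d-j(\kappa-2)/2}$.

**A lattice configuration.** Let $\kappa\ge3$ and $d\ge3$, and take an integer $H\ge2$. By the pigeonhole principle, there is a set $\mathcal V\subset\{1,\dots,H\}^d$ of $\lceil H^{d-2}/d\rceil$ vectors with a common squared norm $R\le dH^2$. Distinct $v,v'\in\mathcal V$ satisfy $0<\langle v,v'\rangle\le R-1$. Put
$$P=H^5,\qquad\sigma=(2P|\mathcal V|)^{-1/m},\qquad\delta=\sigma H^{-4}.$$
Choose $\sigma$-separated points $z_{v,t}^\tau\in[0,1]^m$, indexed by $v\in\mathcal V$, $t\in\mathbb Z/P\mathbb Z$ and $\tau\in\{0,1\}$. Define
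$$F_{v,t}(x)=-\sigma^\kappa\cos^2\!\Big(\frac\pi P\Big(\frac{\langle v,x\rangle}\delta-t-\frac12\Big)\Big),\qquad F(x,z)=\sum_{v,t,\tau}F_{v,t}(x)\,\phi\Big(\frac{z-z_{v,t}^\tau}\sigma\Big).$$
Since $H/(P\delta)=1/\sigma$, each derivative costs a factor of at most $C/\sigma$. Thus $\|F\|_\kappa\le C_0$.

The inputs are the points $\bar x_{a,v}=\delta\big(v/(4R)-a\big)$, for $a\in\{0,\dots,\lfloor1/\delta\rfloor\}^d$ and $v\in\mathcal V$. They are distinct and lie in $[-1,1]^d$, because $v/(4R)\in(0,\frac14]^d$. The evidences of $\bar x_{a,v}$ are $z^0_{v,t}$ and $z^1_{v,t}$, with $t\equiv-\langle v,a\rangle$.

To check (a), write $F_{v',t'}(\bar x_{a,v})=-\sigma^\kappa\cos^2(\pi u/P)$, where
$$u=\operatorname{dist}\Big(\frac{\langle v,v'\rangle}{4R}-\langle v',a\rangle-t'-\frac12,\ P\mathbb Z\Big).$$
We have $u=\frac14$ for $(v',t')=(v,t)$, and $u\ge\frac14+\frac1{4R}$ for every other pair. The function $-\cos^2(\pi u/P)$ increases on $[0,P/2]$, and its derivative is at least $P^{-2}$ on $[\frac14,\frac12]$. The margin is therefore at least
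$$\frac{\sigma^\kappa}{4RP^2}\ge\frac{\delta^\kappa H^{4\kappa-12}}{4d}\ge\frac{\delta^\kappa}{4d}.$$
All $F_{v',t'}$ are nonpositive and the bumps are disjoint, so the two assigned evidences also minimize $F(\bar x_{a,v},\cdot)$ over the cube. This proves (a) with $c_0=1/(4d)$.

For (b), distinct evidences are $\sigma$-separated, and $\sigma\ge\delta$. Two inputs that share an evidence have the same $v$ and different $a$, so they are $\delta$-separated.

Finally, $\delta\asymp H^{-(d+4m+3)/m}$. The size of the configuration is at least
$$\delta^{-d}|\mathcal V|\ge c\,\delta^{-d-m(d-2)/(d+4m+3)}.$$

**Proof of Theorem 3.4.** The second term in (1) is nonpositive when $d\le2$. So in all cases one of the two constructions has size at least $c\delta^{-(d+d_-)}$. Each is available along a sequence $\delta\to0$ whose successive ratios are bounded. We can therefore reach size $2(n+Q)$ with $\delta\ge c(n+Q)^{-1/(d+d_-)}$. Lemma B.1 completes the proof. ∎

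### B.3 End-to-end training

In both upper bounds we may assume that the ratio in parentheses is at most one, since $\mathcal E\le2B$.

**Proof of Theorem 3.5, part 1.**

*Anchors.* For each cell $U$ that meets $\mathcal X$, choose a basis $\varphi_1,\dots,\varphi_r$ for the restrictions of $\mathcal F_k$ to $\mathcal X\cap U$, so that $r\le D$. Choose anchors $a_1,\dots,a_r\in\mathcal X\cap U$ for which $|\det(\varphi_i(a_j))|$ is at least half its supremum, which is positive and finite. By Cramer's rule, the associated Lagrange functions satisfy $|L_a|\le2$ on $\mathcal X\cap U$. Extend them by zero.

Then $|\mathcal A|\le Dk^d$. On $\mathcal X$ we have $\sum_a|L_a|\le2D$, and $f=\sum_aL_af(a)$ for all $f\in\mathcal F_k$. Consequently
$$\Big|G(x,z)-\sum_aL_a(x)G(a,z)\Big|\le Ck^{-\kappa}\qquad(x\in\mathcal X).\tag{7}$$

*Approximation error.* Let $\theta^\circ(a)$ be an evidence supplied by Assumption 3.2 at $a$. For $\theta^\circ$, the inner sum in (3) is within $\ell_{\max}\eta$ of $g(a,z)$. By (7), $-r_{\theta^\circ}(x,z)/n$ is within $C(k^{-\kappa}+\ell_{\max}\eta)$ of $G(x,z)$ plus a function of $x$ alone.

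If $\pi\propto e^{-nf}$ on $\mathcal I$, then $n\,\mathbb E_\pi f$ equals the entropy of $\pi$ minus $\log\sum_ze^{-nf(z)}$. Hence $\mathbb E_\pi f\le\min f+n^{-1}\log N$, and
$$\mathcal E(\pi_{\theta^\circ})\le C(k^{-\kappa}+\ell_{\max}\eta)+n^{-1}\log N.$$

*Generalization error.* Put
$$f_\theta(x,y)=\sum_z\pi_\theta(z\mid x)\log\frac{p(y\mid x)}{q(y\mid x,z)}\le\ell_{\max}.$$
Minimizing its sample mean is the same as minimizing (2). By Jensen's inequality,
$$\mathbb Ee^{-f_\theta}\le\mathbb E\sum_z\pi_\theta(z\mid X)\frac{q(Y\mid X,z)}{p(Y\mid X)}\le1.$$
Its mean is $\Delta(\theta)=\mathcal E(\pi_\theta)+\mathbb E\min_z\mathrm{KL}\big(p(\cdot\mid X)\,\|\,q(\cdot\mid X,z)\big)$. The last term lies in $[0,\ell_{\max}\eta]$, because $\|p-q\|_1\le\eta$ implies
$$\mathrm{KL}(p\|q)\le\sum_{y:\,p_y>q_y}\Big[(p_y-q_y)\log\frac{p_y}{q_y}+q_y\log\frac{p_y}{q_y}\Big]\le\frac{(\ell_{\max}+1)\eta}2.$$
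Since $\log|\Theta|\le Dk^d\log N$, Lemma A.3 yields
$$\mathbb E\,\mathcal E(\hat\pi)\le C\Big(k^{-\kappa}+\ell_{\max}\eta+\frac{\ell_{\max}k^d\log N}{n}\Big).$$
Take $k=\lceil(n/(\ell_{\max}\log N))^{1/(d+\kappa)}\rceil$. ∎

**Proof of Theorem 3.5, part 2.** Given the test input $x_0$, let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(f(x_i))_{i=0}^n:f\in\mathcal F_k\}$. It is block diagonal by cells, and each block has trace at most $D$. Let $\nu$ count the inputs in the cell of $x_0$, including $x_0$. Exchangeability gives
$$\mathbb E\,\Pi_{00}\le\frac{Dk^d}{n+1},\qquad\mathbb E[\nu\,\Pi_{00}]\le D.\tag{8}$$

If $\Pi_{00}>1/2$, return any evidence. The error is then at most $2B\le C\sqrt{\Pi_{00}}$. Otherwise put $w_i=\Pi_{0i}/(1-\Pi_{00})$ for $i\ge1$, and return a minimizer of $\hat g(z)=\sum_iw_i\,\ell(x_i,z,y_i)$.

In the second case, $f(x_0)=\sum_iw_if(x_i)$ for all $f\in\mathcal F_k$. Since $\Pi^2=\Pi$, we also have $\|w\|_2^2\le2\Pi_{00}$, and hence $\|w\|_1^2\le2\nu\Pi_{00}$.

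Condition on the inputs. Up to a term that does not depend on $z$, the mean of $\hat g(z)$ is within $Ck^{-\kappa}(1+\|w\|_1)$ of $G(x_0,z)$. By Hoeffding's lemma, the expected maximum over $z$ of its deviation from the mean is at most $C\ell_{\max}\|w\|_2\sqrt{\log N}$. The expected error is at most twice the sum of these two bounds. By (8),
$$\mathbb E\,\mathcal E(\hat\pi)\le C\Big(k^{-\kappa}+\ell_{\max}\sqrt{k^d\log N/n}\Big).$$
Take $k=\lceil(n/(\ell_{\max}^2\log N))^{1/(d+2\kappa)}\rceil$. ∎

**Proof of Theorem 3.5, part 3.** We use Assouad's method. Let $X$ be uniform on $\mathcal X=\{\bar x_i\}=\delta\mathbb Z^d\cap[0,1]^d$, let $\mathcal Y=\{\pm1\}$, and let $\mathcal I=\{(\pm1,0,\dots,0)\}$. For $a,\beta\in(0,1/2]$ and signs $\omega_i$, set
$$q(y\mid x,z)\propto e^{\beta yz_1},\qquad\mathbb E[Y\mid X=x]=\mu_\omega(x)=a\sum_i\omega_i\,\phi\Big(\frac{x-\bar x_i}\delta\Big),$$
where $z_1$ is the first coordinate of $z$. The loss is below $2$. The gap $G=\log\cosh(\beta z_1)-\beta z_1\mu_\omega(x)$ satisfies $\|G\|_\kappa\le C(\beta+a\beta\delta^{-\kappa})$, and the wrong evidence costs $2a\beta$.

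The sample distributions for two sign vectors that differ in one place have KL divergence at most $4na^2\delta^d$. If this is at most $1/2$, Pinsker's inequality shows that each sign is misjudged with average probability at least $1/4$. The worst-case expected error is then at least $a\beta/2$.

For $\mathcal P_0$, take $\delta=n^{-1/(d+\kappa)}$, $\beta=c\delta^{\kappa/2}$ and $a=\tanh\beta$, which makes $\eta=0$. For $\mathcal P_{\rm all}$, take $\delta=n^{-1/(d+2\kappa)}$, $\beta=c$ and $a=c\delta^\kappa$. For small $c$, all the constraints hold, and $a\beta\asymp\delta^\kappa$ in both cases. ∎

### B.4 The comparison and the example

**Proof of Theorem 3.6.** Part 1 follows from Theorem 3.5 and $\log N\le A\log n$.

For $Q=0$, the instances of Theorem 3.4 have $N\le4n\le n^A$, so they belong to $\mathcal P_0$. On both classes we therefore have
$$c\,n^{-\kappa/(d+d_-)}\le\mathfrak M_n^{\rm ind}\le C\big(n^{-\kappa/(d+d_+)}+n^{-1}\log n\big).\tag{9}$$
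In part 2, $\kappa/(d+d_-)=\min(\kappa,2)/d\le1$, so part 1 of Theorem 3.3 matches the lower bound. Part 3 follows from (9) and part 3 of Theorem 3.5, since $\kappa/(d+s)<1$.

For part 4, it suffices to show $d_->s$. The condition $d_+>s$ forces $\kappa\ge3$, $m\ge s+1$ and $d\ge j_0$, where $j_0=\lfloor2s/(\kappa-2)\rfloor+1$.

- Suppose $m\ge4s$. Since $\kappa j_0/2\le3s+\kappa/2\le m$, the first term in (1) is at least $(\kappa-2)j_0/2>s$.
- Suppose $d>(4s+1)(s+2)$. The second term in (1) increases with $m$. At $m=s+1$ it exceeds $s$ exactly when $(s+1)(d-2)>s(d+4s+7)$, which is the assumed inequality. ∎

**Proof of Proposition 3.7.** Let $k=\lceil(2n)^{1/d}\rceil$, and partition $[0,1]^d$ into cubes $U_i$ of side $1/k$. Put $\rho=k^{-1/\kappa}/2$. Since $m-d\ge\kappa d$, we can choose $\rho$-separated tags $\zeta_i^0,\zeta_i^1\in[0,1]^{m-d}$ for all the cubes. For bits $\omega_i$, let
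$$f(\zeta)=\frac1k\sum_i\phi\Big(\frac{\zeta-\zeta_i^{1-\omega_i}}\rho\Big),$$
so that $\|f\|_\kappa\le C$. For each grid point $u\in n^{-1}\mathbb Z^d\cap U_i$, the data-store contains $(u,\zeta_i^0)$ and $(u,\zeta_i^1)$. Thus $N=2(n+1)^d$ and $\eta\le C/n$. Moreover,
$$g(x,z)=\sum_{r=1}^d\big[\log(2\cosh u_r)-u_r\tanh x_r\big]+\log\big(2\cosh f(\zeta)\big),$$
where $r$ indexes coordinates. Both $\|g\|_\kappa$ and the loss are bounded, so Theorem 3.5 gives the end-to-end bound.

For the lower bound, note that the second derivative of $\log\cosh$ is bounded above and below by positive constants on $[-1,1]$. Hence $\mathrm{KL}(p\|q)\asymp|x-u|^2+f(\zeta)^2$, and the gold evidence has divergence at most $Cn^{-2}$. Its content does not depend on $\omega$, and its tag discloses one bit. The labels disclose nothing about $\omega$.

Draw $\omega$ uniformly. At least half of the cubes have undisclosed bits, which remain conditionally uniform. Take $x$ in such a cube $U_i$, at distance at least $1/(4k)$ from its boundary. An evidence with $u\notin U_i$ has $|x-u|\ge1/(4k)$. An evidence with $u\in U_i$ has $f(\zeta)=1/k$ with conditional probability $1/2$. Every choice therefore has conditional expected divergence at least $ck^{-2}$.

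These inputs have total probability at least $2^{-d-1}$. The average error is thus at least $ck^{-2}-Cn^{-2}$, which is at least $c'n^{-2/d}$ for large $n$. ∎
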